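\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\zo}{\{0,1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\LVC}{\mathsf{LVC}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\mtest}{m^{\mathrm{test}}_\epsilon}
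\newcommand{\qtol}{q^{\mathrm{test}}_{0,\epsilon}}

\title{A Sharp Threshold for VC-Dimension Lower Bounds\\ in Distribution-Free Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais, Ferreira Pinto, and Harms proved that distribution-free testing of a class of Boolean
functions takes $\Omega(d/\log d)$ samples whenever there are $5d$ points among which the class
shatters every set of size $d$ and no larger set. We determine how far this theorem extends. For
each distance parameter $\epsilon$ there is a critical ratio $K^*(\epsilon)$. The theorem stays true
if $5$ is replaced by any constant above this ratio. Below it, there are classes that meet the
hypotheses and can be tested with no samples at all. We prove that
\[
  K^*(\epsilon) = 2 + (2+o(1))\sqrt{\epsilon\ln(1/\epsilon)} \qquad \text{as } \epsilon \to 0 .
\]
For every ratio below $2$, we also give classes meeting the hypotheses that are testable with
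$O(1/\epsilon^2)$ samples for all $\epsilon$ at once.

The main step is a construction of covering codes whose VC dimension is nearly as small as the
Sauer--Shelah--Perles lemma permits. As consequences, we determine the least VC dimension of a binary
code of small relative covering radius, and the largest possible $\gamma$-VC dimension, a measure of
expressivity in boosting, as $\gamma \to 1$.
\end{abstract}

\section{Introduction}

If a class of functions can fit every labelling of every small set of points, must it be hard to
test? For PAC learning, one large shattered set already implies a lower bound. For property testing,
in the distribution-free sample-based model of Goldreich, Goldwasser, \& Ron \cite{GGR98}, one
shattered set implies nothing. Blais, Ferreira Pinto, \& Harms \cite{BFH21} showed that a lower
bound does follow when \emph{all} small subsets of a large enough set are shattered. This paper
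determines what ``large enough'' means.

To be precise, let $\cH$ be a class of functions $\cX \to \zo$. For a distribution $\cD$ on $\cX$,
put $\dist_\cD(f,\cH) = \inf_{h \in \cH} \bP_{x \sim \cD}[f(x) \ne h(x)]$. A tester sees examples
$(x,f(x))$ with $x \sim \cD$, where $f$ and $\cD$ are both unknown. It must tell the case $f \in \cH$
from the case that $f$ is $\epsilon$-far from $\cH$ under $\cD$. We write $\mtest(\cH)$ for the number
of examples this takes, and $\qtol(\cH)$ for the cost of $(0,\epsilon)$-tolerant testing with adaptive
queries (see Appendix~\ref{glossary}).

For $S \subseteq \cX$, let $d = \VC_S(\cH)$ be the largest size of a shattered subset of $S$. Let
$\ell = \LVC_S(\cH)$, the \emph{lower VC dimension}, be the largest $k \le |S|$ such that every
$k$-element subset of $S$ is shattered. We drop the subscript when $S = \cX$. The main theorem of
\cite{BFH21} says that, for a small enough constant $\epsilon$ and a large enough constant $C$,
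\begin{equation}
\label{eq:bfh}
  |S| \ge 5d \ \text{ and } \ \ell \ge C d^{3/4}\sqrt{\log d}
  \quad\Longrightarrow\quad
  \mtest(\cH),\ \qtol(\cH) = \Omega\left(\frac{\ell^2}{d \log d}\right).
\end{equation}
It gives nearly optimal bounds for halfspaces, unions of intervals, polynomial threshold functions,
and other classes.

Later work has concentrated on the conclusion of \eqref{eq:bfh}. For halfspaces, the bound was
extended to testers with queries \cite{CP22}, and its logarithmic loss was removed \cite{CFHPS26}. In
general the logarithm is necessary \cite{GR16,BFH21}, and the dependence on $\epsilon$ for the
extremal example is now known as well \cite{FH25,Wan26}.

Less is known about the hypothesis $|S| \ge 5d$, which is the part of the theorem that supplies
functions for the tester to reject. The proof in \cite{BFH21} labels $S$ at random and uses counting
to show that the labelling is far from $\cH$. That calculation works once $|S|/d$ is a little above
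$3$, and the authors note that some hypothesis is needed, since $\cH$ is trivial on $S$ if $|S|=d$.
But the reduction needs only \emph{one} far function, and a distribution-free lower bound may also
choose the distribution. So it is conceivable that $|S| \ge 1.01d$ would do. We ask:
\begin{quote}
\emph{For which pairs $(K,\epsilon)$ does the lower bound hold under the hypothesis $|S| \ge Kd$?}
\end{quote}

\subsection{Our results}

For a nonempty class $\cH$ on a finite domain, define its \emph{radius} and its \emph{average
distance} by
\[
  \rad(\cH) = \max_{f,\cD}\ \dist_\cD(f,\cH), \qquad\qquad
  \avg(\cH) = \bE_f\left[\dist(f,\cH)\right] .
\]
In the second expression, $f$ is a uniformly random function and $\dist$ refers to the uniform
distribution. Clearly $\avg(\cH) \le \rad(\cH)$. If $\rad(\cH) < \epsilon$, then the algorithm that
always accepts is an $\epsilon$-tester. For $0<\epsilon<1/2$, define the \emph{critical ratio}
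\[
  K^*(\epsilon) = \sup\left\{ \frac{n}{\VC(\cG)} \;:\; n \ge 1,\ \emptyset \ne \cG \subseteq \zo^n,\
  \avg(\cG) \le \epsilon \right\}.
\]
This definition involves only random labellings and the uniform distribution, and it ignores the LVC
dimension. Our first theorem shows that it nevertheless marks the exact boundary of \eqref{eq:bfh}.

\begin{theorem}
\label{thm:threshold}
Fix $0 < \epsilon < 1/2$ and $K > 1$.
\begin{enumerate}
\item If $K > K^*(\epsilon)$, then \eqref{eq:bfh} holds for this $\epsilon$ with $5$ replaced by $K$.
The constant $C$ and the implied constant depend only on $K$ and $\epsilon$.
\item If $K < K^*(\epsilon)$, then for arbitrarily large $d$ there is a class $\cH$ on at least $Kd$
points with $\LVC(\cH) = \VC(\cH) = d$ and $\rad(\cH) < \epsilon$. In particular,
$\mtest(\cH) = \qtol(\cH) = 0$.
\end{enumerate}
\end{theorem}

Our main result locates this boundary for small $\epsilon$, including the constant in the second term.

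\begin{theorem}
\label{thm:value}
As $\epsilon \to 0$,
\[
  K^*(\epsilon) = 2 + (2+o(1))\sqrt{\epsilon \ln(1/\epsilon)} .
\]
\end{theorem}

Since $K^*$ is nondecreasing, the two theorems have the following consequence.

\begin{corollary}
\label{cor:two}
The constant $5$ in \eqref{eq:bfh} can be replaced by $K$, for some constant $\epsilon>0$, if and only
if $K > 2$. For $K = 2+\kappa$, the supremum of the admissible values of $\epsilon$ is
$(1+o(1))\frac{\kappa^2}{8\ln(1/\kappa)}$ as $\kappa \to 0$.
\end{corollary}

The classes in Theorem~\ref{thm:threshold} depend on $\epsilon$. Below ratio $2$, one class can be
easy for every $\epsilon$, and its radius can be as small as possible up to a constant factor.

\begin{theorem}
\label{thm:below}
Fix $1 < K < 2$. For every large enough $d$ there is a class $\cH$ on $\lceil Kd \rceil$ points with
$\LVC(\cH) = \VC(\cH) = d$ and $\rad(\cH) = O(1/d)$. For every $\epsilon \in (0,1)$, this class has a
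one-sided distribution-free tester using $O(1/\epsilon^2)$ samples. The implied constants depend only
on $K$.
\end{theorem}

The radius bound is optimal because a missing pattern on $d+1$ points is at distance at least
$1/(d+1)$ from $\cH$ under the uniform distribution on those points. The table summarizes the situation for classes
with $\LVC = \VC = d$ on $Kd$ points. The upper bound in its last row is attained by symmetric classes
\cite{GR16,BFH21}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Ratio & Sample complexity of the easiest classes & \\ \hline
$K < 2$ & $O(1/\epsilon^2)$, for all $\epsilon$ at once & Theorem~\ref{thm:below} \\
$K < K^*(\epsilon)$ & $0$ & Theorem~\ref{thm:threshold}(2) \\
$K > K^*(\epsilon)$ & $\Theta(d/\log d)$ & Theorem~\ref{thm:threshold}(1)
\end{tabular}
\end{center}

The same ratio answers two extremal questions outside property testing
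(Section~\ref{section:remarks}).

\begin{description}
\item[Covering codes.]
Hu, Weinberger, \& Shayevitz \cite{HWS18} studied binary codes with given VC dimension and minimum
distance. For the covering version of their question, we show that the least VC dimension of a code of
length $n$ and covering radius at most $\epsilon n$ is asymptotic to
\[
  \frac{n}{K^*(\epsilon)} = \frac n2 \left(1 - (1+o_{\epsilon \to 0}(1))\sqrt{\epsilon\ln(1/\epsilon)}\right).
\]
The leading factor has precedents for halfspaces. Cover \cite{Cov65} showed that they fit random
labels on about twice as many points as dimensions. The closest earlier construction we know is due to
Garc\'ia-Col\'in \& Larman \cite[Lemma 3]{GL15}. After Gale duality, it gives $2d+1$ vectors in
$\mathbb{R}^d$ on which every labelling is within two changes of a homogeneous halfspace. That statement
concerns unweighted distance, so it does not by itself bound $\rad$. It also does not give the second
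term above.

\item[Boosting.]
Alon, Gonen, Hazan, \& Moran \cite{AGHM23} defined the \emph{$\gamma$-VC dimension} $\VC_\gamma(\cH)$ to
measure what can be learned by boosting hypotheses from $\cH$ that have edge $\gamma$. At $\gamma=1$ it
equals $\VC(\cH)$. Da Cunha, Larsen, \& Zou \cite{CLZ26} showed that the largest possible ratio
$\VC_\gamma/\VC$ is $\Theta(1/\gamma^2)$. For $\gamma$ near $1$, their lower bound is the trivial
inequality $\VC_\gamma \ge \VC$. We show that the supremum of this ratio is exactly
$K^*(\frac{1-\gamma}{2})$. So it jumps from $1$ to more than $2$ as soon as $\gamma<1$, and
Theorem~\ref{thm:value} gives its growth from there.
\end{description}

\subsection{Our techniques}

The first part of Theorem~\ref{thm:threshold} uses the reduction of \cite{BFH21} from support size
estimation, with one fixed far function in place of a random one. The new work lies in bounding $K^*$
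and in building the examples.

\paragraph{Counting after deletion.}
The argument of \cite{BFH21} multiplies the Sauer--Shelah--Perles bound by the volume of a Hamming
ball. Even with exact binomial estimates, this loses a factor $\sqrt2$ in the second term of
Theorem~\ref{thm:value}. We instead delete a random $\sqrt\epsilon$ fraction of the domain, and count the
labellings that are realized exactly on what remains.

\paragraph{From random functions to all functions.}
Suppose that $\cG$ approximates random labellings well. Take a high Cartesian power of $\cG$, and then
the union of its images under the symmetries of the cube, using the same symmetry in every block. The
union approximates every function under every distribution. Its VC dimension exceeds that of the power
by only a constant, because a single block is enough to rule out each member of the union. Adding two
antipodal Hamming balls then makes the LVC and VC dimensions equal.

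\paragraph{Tribes that select Hamming balls.}
It remains to find $\cG$. A random covering code has VC dimension close to $n$, and a Hamming ball gives
only the ratio $2+O(\epsilon)$. We split the domain into a large part $P$ and a small part $Q$. The labels
on $Q$ select a short list of Hamming balls, and the labels on $P$ must lie in one of them. Changing $t$
labels on $Q$ gives access to about $n^{t/2}$ times as many balls, which is enough to cover all labellings
of $P$. The selector is a variant of the tribes function of Ben-Or \& Linial \cite{BL85}. We rely on the
fact that there are many more nearly satisfied tribes than satisfied ones, which Galicza \cite{Gal20}
used in work on noise stability.

The obstacle is that a union of even two balls can have twice the VC dimension of one. We overcome it by
discarding the few labellings that are far from one of $n$ random \emph{anchors}. After this step, a
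short list of balls shatters little more than a single ball does.

\paragraph{Localized errors.}
For Theorem~\ref{thm:below}, we let a function encode a set of points at which it can be repaired. The
values on any fixed set of slightly more than half of the points must be able to determine the encoded
message, whatever the other values are. This is the setting of coding with \emph{localized errors}, due
to Bassalygo, Gelfand, \& Pinsker \cite{BGP89}. We borrow their idea of giving the encoder many random
codewords to choose from, and prove the version we need.

\section{General Lower Bound}
\label{section:lower}

This section proves the first part of Theorem~\ref{thm:threshold} and the upper bound on $K^*$. We begin
with two examples. The first shows that a class with $\LVC=\VC$ can have a small radius without
containing every function.

\begin{example}
Let $\cH \subseteq \zo^n$ consist of the strings of even weight. Then $\LVC(\cH)=\VC(\cH)=n-1$. Any
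function can be moved into $\cH$ by changing its value on the lightest point, so $\rad(\cH) \le 1/n$.
Here the ratio of domain size to dimension tends to $1$.
\end{example}

The second shows that $\avg$ and $\rad$ can be far apart. So the failure of random labellings does not by
itself give a counterexample to \eqref{eq:bfh}.

\begin{example}
Let $n$ be even and let $\cH \subseteq \zo^n$ consist of the strings of weight at most $n/2$. Then
$\LVC(\cH)=\VC(\cH)=n/2$ and $\avg(\cH) = O(1/\sqrt n)$, but the constant function $1$ is at distance
$1/2$ from $\cH$.
\end{example}

\emph{Notation.} We identify functions on a finite domain with strings. We write $|y|$ for Hamming
weight, $\oplus$ for addition modulo $2$, $1_T$ for the indicator of a set $T$, and $\cH|_A$ for the
restriction of $\cH$ to $A$. We use Hoeffding's inequality in the following form. A sum of $k$
independent variables, each confined to an interval of length $1$, exceeds its mean by at least $s$ with
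probability at most $e^{-2s^2/k}$. The same bound holds for the lower tail.

\subsection{Ingredient 1: Support size distinction}

We use the lower bound of Wu \& Yang, in the form stated in \cite[Theorem 2.4 and Appendix B]{BFH21}.

\begin{theorem}[\cite{WY19}]
\label{thm:wy}
There is a constant $C_0$ such that the following holds whenever
$C_0 n^{-1/4}\sqrt{\log n} < \delta < 1/2$. Let $\cD$ be an unknown distribution on $n$ points whose
nonzero probabilities are all at least $1/n$. Distinguishing support size at most $\delta n$ from support
size at least $(1-\delta)n$, with success probability $2/3$, requires $\Omega(\delta^2 n/\log n)$ samples.
\end{theorem}

The reduction loses a little in the distance parameter. The next proposition absorbs this loss.

\begin{proposition}
\label{prop:continuous}
The function $1/K^*$ is nonincreasing and continuous on $(0,1/2)$.
\end{proposition}
\begin{proof}
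Monotonicity is immediate from the definition. Let $\lambda>0$ be rational with
$(1+\lambda)\epsilon<1/2$, and let $\cG \subseteq \zo^B$ satisfy $\avg(\cG) \le (1+\lambda)\epsilon$.
Choose a positive integer $s$ such that $\lambda s B$ is an integer, and put
$\cG' = \cG^s \times \zo^{\lambda sB}$. Both VC dimension and unnormalized Hamming distance add over
Cartesian products. So $\cG'$ is a class on $(1+\lambda)sB$ points with
$\avg(\cG') = \avg(\cG)/(1+\lambda) \le \epsilon$ and $\VC(\cG') = s\VC(\cG) + \lambda sB$. Taking the
infimum over $\cG$ gives
\[
  \frac{1}{K^*(\epsilon)} \le \frac{1}{K^*((1+\lambda)\epsilon)} + \lambda .
\]
Together with monotonicity, this implies continuity.
\end{proof}

\subsection{Ingredient 2: Counting after deletion}

The Sauer--Shelah--Perles lemma (see \cite{SSBD14}) says that a class of VC dimension $d$ realizes at most
$\sum_{i \le d}\binom{|A|}{i}$ labellings of any finite set $A$. We apply it to a random set $A$.

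\begin{lemma}
\label{lemma:deletion}
If $0<\epsilon<1/2$ and $\cG \subseteq \zo^n$ satisfies $\avg(\cG) \le \epsilon$, then
\[
  \VC(\cG) \ge \frac n2 \left(1 - \sqrt{\epsilon\ln(1/\epsilon)} - \sqrt\epsilon\right).
\]
\end{lemma}
\begin{proof}
Put $d = \VC(\cG)$ and $\eta = \sqrt\epsilon$. Let $f$ be uniformly random. Independently, form
$A \subseteq [n]$ by deleting each point with probability $\eta$. Let $E$ be the event that
$f|_A \in \cG|_A$.

Given $f$, fix a nearest member of $\cG$. The event $E$ occurs if all $n \cdot \dist(f,\cG)$ points of
disagreement are deleted. By Jensen's inequality,
\[
  \bP[E] \ge \bE_f\left[\eta^{\,n \cdot \dist(f,\cG)}\right] \ge \eta^{\epsilon n}.
\]
Given $A$, the Sauer--Shelah--Perles lemma bounds the probability of $E$ by
$2^{-|A|}\sum_{i \le d}\binom{|A|}{i}$, which equals $\bP[\Bin(|A|,1/2) \le d]$. Averaging over $A$,
\[
  \bP[E] \le \bP\left[\Bin\left(n,\tfrac{1-\eta}{2}\right) \le d\right].
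\]
Let $s = \frac{1-\eta}{2} - \frac dn$. If $s \le 0$ we are done. Otherwise Hoeffding's inequality gives
$\eta^{\epsilon n} \le e^{-2s^2n}$. Hence
$s^2 \le \frac\epsilon2\ln(1/\eta) = \frac\epsilon4\ln(1/\epsilon)$, which is the claim.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(1)]
By Proposition~\ref{prop:continuous}, there is $\xi>0$ with $\epsilon+\xi<1/2$ and
$K > K^*(\epsilon+\xi)$. Choose $S' \subseteq S$ of size $n = \lceil Kd \rceil$. Since
$\VC(\cH|_{S'}) \le d \le n/K$, the definition of $K^*$ gives $\avg(\cH|_{S'}) > \epsilon+\xi$. So we can
fix $f : \cX \to \zo$ that disagrees with each $h \in \cH$ on more than $(\epsilon+\xi)n$ points of $S'$.

Let $\delta = \xi\ell/n$, so that $\delta \le \xi$ and $\delta n \le \ell$. Let $\cD$ be a distribution
on $S'$ whose nonzero probabilities are at least $1/n$.

Suppose first that the support of $\cD$ has size at most $\delta n$. Then it is shattered, so $f$ agrees
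on it with some $h \in \cH$. Hence $\dist_\cD(f,\cH)=0$, and examples labelled by $f$ are identical to
examples labelled by $h$. Both kinds of tester must accept with probability at least $2/3$.

Suppose next that the support has size at least $(1-\delta)n$. Then each $h \in \cH$ disagrees with $f$
on more than $(\epsilon+\xi-\delta)n \ge \epsilon n$ points of the support. Hence
$\dist_\cD(f,\cH) > \epsilon$, and both kinds of tester must reject with probability at least $2/3$.

The function $f$ does not depend on $\cD$, so we can label examples and answer queries without further
samples. Thus either tester solves the problem in Theorem~\ref{thm:wy}. That theorem applies if $C$ is
large enough in terms of $K$ and $\xi$. It gives the lower bound
\[
  \Omega\left(\frac{\xi^2\ell^2}{n\log n}\right) = \Omega\left(\frac{\ell^2}{d\log d}\right). \qedhere
\]
\end{proof}

\section{Classes with No Far Functions}
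\label{section:worst}

We now turn a class of small average distance into a class of small radius whose LVC and VC dimensions
coincide.

\begin{lemma}
\label{lemma:worst}
Let $\cG \subseteq \zo^B$ have VC dimension $g$, where $1 \le g < B$. For every large enough $m$ there is
a class $\cH$ on $mB$ points, closed under complementation, such that
\[
  \LVC(\cH) = \VC(\cH) = mg + O_B(1) \qquad\text{and}\qquad \rad(\cH) \le \avg(\cG).
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be the group of maps $\pi(y) = \sigma(y) \oplus w$ on $\zo^B$, where $\sigma$ permutes the
coordinates and $w \in \zo^B$. Every image $\pi\cG$ has VC dimension $g$. Put $L = |\Gamma|$ and
$r = \lceil (mg+LB)/2 \rceil$. Take $m$ large enough that $r \ge LB$ and $mB \ge 2r+2$. Divide the domain
into $m$ blocks of size $B$, and define
\[
  \cH = \bigcup_{\pi \in \Gamma} (\pi\cG)^m
  \ \cup\ \{ y : y \text{ has at most $r$ ones} \}
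  \ \cup\ \{ y : y \text{ has at most $r$ zeros} \}.
\]
This class is closed under complementation. We show that both of its dimensions equal $2r+1$, and then
bound its radius.

\textbf{Small sets are shattered.}
A pattern on $2r+1$ points has at most $r$ ones or at most $r$ zeros. Extend it by zeros in the first
case and by ones in the second. The extension is in $\cH$.

\textbf{Larger sets are not.}
Let $|T| = 2r+2$, so that $|T| > mg+LB$. Then at least $L$ blocks contain more than $g$ points of $T$.
Assign a different such block to each $\pi \in \Gamma$. On the points of $T$ in that block, choose a
pattern that $\pi\cG$ does not realize. This fixes at most $LB \le r$ labels, so we can label the rest of
$T$ to get exactly $r+1$ ones and $r+1$ zeros. The block assigned to $\pi$ prevents $(\pi\cG)^m$ from
realizing the resulting pattern. The numbers of ones and zeros prevent the other two parts of $\cH$ from
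realizing it.

\textbf{Radius.}
Let $\nu : \zo^B \to \cG$ send each string to a nearest member of $\cG$. Fix any function
$f = (f_1,\dots,f_m)$. Draw one uniformly random $\pi = (\sigma,w) \in \Gamma$, and set
$h_i = \pi(\nu(\pi^{-1}(f_i)))$ in every block $i$. Then $h \in (\pi\cG)^m \subseteq \cH$.

For each $i$, the string $y = \pi^{-1}(f_i)$ is uniform and independent of $\sigma$, and
$h_i \oplus f_i = \sigma(\nu(y) \oplus y)$. So every point $x$ of the domain satisfies
\[
  \bP_\pi[h(x) \ne f(x)] = \frac1B\, \bE_y\, |\nu(y) \oplus y| = \avg(\cG).
\]
For any distribution $\cD$, the expected distance between $f$ and $h$ under $\cD$ is therefore
$\avg(\cG)$. Some $h \in \cH$ does at least this well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(2)]
By Proposition~\ref{prop:continuous}, there is $\epsilon' < \epsilon$ with $K < K^*(\epsilon')$. Choose
$\cG \subseteq \zo^B$ with $\avg(\cG) \le \epsilon'$ and $B > Kg$, where $g = \VC(\cG)$. We have $g<B$
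because $K>1$. We have $g \ge 1$ because a class with one member has average distance $1/2$.
Lemma~\ref{lemma:worst} gives classes of radius at most $\epsilon'$ on $mB$ points, with
$\LVC=\VC=d$ and $d = mg+O_B(1)$. For large $m$ we have $mB \ge Kd$.
\end{proof}

\section{Classes Near the Threshold}
\label{section:tribes}

This section gives the main construction, which matches Lemma~\ref{lemma:deletion}.

\begin{theorem}
\label{thm:tribes}
Fix an integer $t \ge 100$. For every large enough $n$ there is a class $\cG$ on
$N = n + \lfloor n/\ln n \rfloor$ points with
\[
  \avg(\cG) \le \frac tn \qquad\text{and}\qquad
  \VC(\cG) \le \frac12\left(N - (\sqrt t - 9)\sqrt{n \ln n}\right).
\]
\end{theorem}

\subsection{Tribes, balls, and anchors}

In this subsection and the next, $t$ is fixed and $n \to \infty$. The domain is a disjoint union
$P \cup Q$ with $|P| = n$ and $|Q| = q = \lfloor n/\ln n\rfloor$. We write a function as a pair
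$(u,v) \in \zo^P \times \zo^Q$. Set
\[
  a = \sqrt{2n\ln n}, \qquad b = \tfrac12\sqrt{tn\ln n}, \qquad p = \frac{1}{\sqrt n}, \qquad
  R = \left\lceil n^2 (1-p)^{-(q/2-b)} \right\rceil .
\]
Note that $a$ and $b$ are $o(q)$. We need two binomial estimates. By Hoeffding's inequality, for every
$k \le n$,
\begin{equation}
\label{eq:a}
  \bP[\Bin(k,1/2) \ge k/2 + a] = \bP[\Bin(k,1/2) \le k/2 - a] \le n^{-4}.
\end{equation}
Also, the tail of $\Bin(n,1/2)$ at $x$ standard deviations is asymptotic to the Gaussian tail when
$x \to \infty$ and $x = o(n^{1/6})$ \cite[Section VII.6]{Fel68}. Taking $x = \sqrt{t\ln n}$ gives
\begin{equation}
\label{eq:b}
  \beta := \bP[\Bin(n,1/2) \le n/2 - b] = n^{-t/2-o(1)}.
\end{equation}

The class is built from \emph{tribes} $J_1,\dots,J_R \subseteq Q$, \emph{centers}
$z_1,\dots,z_R \in \zo^P$, and \emph{anchors} $c_1,\dots,c_n \in \zo^P$.

\begin{proposition}
\label{prop:choice}
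For large enough $n$, the tribes, centers, and anchors can be chosen so that:
\begin{enumerate}
\item For every $(u,v)$ with $q/2-a \le |v| \le q/2+a$, there is $i \in [R]$ such that
$|u \oplus z_i| \le n/2-b$ and $v$ has exactly $t$ ones in $J_i$.
\item For every $T_P \subseteq P$ and every $T_Q \subseteq Q$ with $|T_Q| \ge q/2-b$, there is $j \in [n]$
such that
\[
  |c_j \oplus 1_{T_P} \oplus z_i| > n/2 - a \qquad \text{for all $i$ with } J_i \cap T_Q = \emptyset .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Make all choices independently. The centers and anchors are uniform, and each tribe contains each point
of $Q$ independently with probability $p$.

For the first property, fix $(u,v)$. Each index $i$ works independently, with probability
\[
  \theta = \beta \cdot \binom{|v|}{t} p^t (1-p)^{|v|-t}.
\]
Since $|v| = n^{1-o(1)}$, we have $\binom{|v|}{t}p^t = n^{t/2-o(1)}$. Since $|v| \le q/2+a$,
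\[
  R(1-p)^{|v|-t} \ge n^2(1-p)^{a+b} = n^2 e^{-O(\sqrt{\ln n})} = n^{2-o(1)}.
\]
Together with \eqref{eq:b}, this gives $R\theta \ge n^{2-o(1)}$. By a union bound over $(u,v)$, the first
property fails with probability at most $2^N \exp(-n^{2-o(1)}) = o(1)$.

For the second property, fix $T_P$ and $T_Q$. Call $i$ \emph{live} if $J_i \cap T_Q = \emptyset$, and let
$Y$ be the number of live indices. This is a sum of independent indicators, with
$\bE[Y] = R(1-p)^{|T_Q|} \le n^2+1$. Therefore
\[
  \bP[Y > n^3] \le 2^{-n^3}\,\bE[2^Y] \le 2^{-n^3} e^{n^2+1}.
\]
Condition on any tribes and centers for which $Y \le n^3$. The $n$ strings $c_j \oplus 1_{T_P}$ are
independent and uniform. By \eqref{eq:a}, each of them lies within distance $n/2-a$ of some live center
with probability at most $n^3 \cdot n^{-4} = 1/n$. So all of them do with probability at most $n^{-n}$.
By a union bound over $(T_P,T_Q)$, the second property fails with probability at most
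$2^N(2^{-n^3}e^{n^2+1} + n^{-n}) = o(1)$.
\end{proof}

Fix such a choice. Let $\cG$ be the class of all $(u,v)$ that satisfy three conditions:
\begin{enumerate}
\item[(A)] $|v| \le q/2+a$;
\item[(B)] $|u \oplus c_j| \le n/2+a$ for every $j \in [n]$;
\item[(C)] for some $i \in [R]$, the string $v$ is zero on $J_i$ and $|u \oplus z_i| \le n/2-b$.
\end{enumerate}

\subsection{Average distance and VC dimension}

\begin{lemma}
\label{lemma:tribes avg}
For large enough $n$, the class $\cG$ is nonempty and $\avg(\cG) \le t/n$.
\end{lemma}
\begin{proof}
By \eqref{eq:a}, a uniformly random $(u,v)$ satisfies both (B) and $q/2-a \le |v| \le q/2+a$, except with
probability at most $(n+2)n^{-4}$. For such a pair, take $i$ from Proposition~\ref{prop:choice}(1), and
change the $t$ ones of $v$ in $J_i$ to zeros. The result satisfies (C). It also satisfies (A) and (B),
because $|v|$ has decreased and $u$ is unchanged. Hence
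\[
  \avg(\cG) \le \frac tN + \frac{n+2}{n^4}.
\]
This is at most $t/n$ for large $n$, since $\frac tn - \frac tN = \Omega(\frac{1}{n\ln n})$.
\end{proof}

\begin{lemma}
\label{lemma:tribes vc}
$\VC(\cG) < N/2 - b + 3a$.
\end{lemma}
\begin{proof}
Suppose that $T$ is shattered and $|T| \ge N/2-b+3a$. Write $T_P = T \cap P$ and $T_Q = T \cap Q$. Some
member of $\cG$ equals $1$ on all of $T_Q$, so $|T_Q| \le q/2+a$ by (A). Some member disagrees with $c_1$
on all of $T_P$, so $|T_P| \le n/2+a$ by (B). Subtracting these bounds from $|T|$ gives
\[
  |T_P| \ge n/2-b+2a \qquad\text{and}\qquad |T_Q| \ge q/2-b+2a .
\]
Take $j$ from Proposition~\ref{prop:choice}(2), and put $u^* = c_j \oplus 1_{T_P}$. Since $T$ is
shattered, there is $(u,v) \in \cG$ such that $u = u^*$ on $T_P$ and $v = 1$ on $T_Q$.

The string $u$ disagrees with $c_j$ everywhere on $T_P$, and $u^* = c_j$ outside $T_P$. So condition (B)
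forces $u$ to be close to $u^*$:
\[
  |u \oplus u^*| = |u \oplus c_j| - |T_P| \le (n/2+a) - (n/2-b+2a) = b-a .
\]
Let $i$ be the index given by (C). The string $v$ is $0$ on $J_i$ and $1$ on $T_Q$, so
$J_i \cap T_Q = \emptyset$. But the triangle inequality gives
\[
  |u^* \oplus z_i| \le |u^* \oplus u| + |u \oplus z_i| \le (b-a) + (n/2-b) = n/2-a ,
\]
which contradicts the choice of $j$.
\end{proof}

Since $2(b-3a) = (\sqrt t - 6\sqrt2)\sqrt{n\ln n}$ and $6\sqrt2<9$, these two lemmas prove
Theorem~\ref{thm:tribes}.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Write $\tau = \sqrt{\epsilon\ln(1/\epsilon)}$. As $\epsilon \to 0$, Lemma~\ref{lemma:deletion} gives
\[
  \frac{2}{K^*(\epsilon)} \ge 1 - \tau - \sqrt\epsilon = 1-(1+o(1))\tau .
\]
For the other direction, fix $t \ge 100$ and apply Theorem~\ref{thm:tribes} with
$n = \lceil t/\epsilon \rceil$. Then $\avg(\cG) \le \epsilon$. As $\epsilon \to 0$, we have $N = (1+o(1))n$
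and $\ln n = (1+o(1))\ln(1/\epsilon)$. Hence $\sqrt{n\ln n}/N = (1+o(1))\tau/\sqrt t$, and
\[
  \frac{2}{K^*(\epsilon)} \le \frac{2\VC(\cG)}{N} \le 1 - \left(1-\frac{9}{\sqrt t}-o(1)\right)\tau .
\]
Since $t$ can be arbitrarily large, $2/K^*(\epsilon) = 1-(1+o(1))\tau$. Equivalently,
$K^*(\epsilon) = 2+(2+o(1))\tau$.
\end{proof}

\section{Classes Below Ratio Two}
\label{section:below}

In this section we prove Theorem~\ref{thm:below}. Fix $1<K<2$, let $d$ be large, and set
\[
  n = \lceil Kd \rceil, \qquad \delta = \frac2K - 1, \qquad
  M = \left\lceil e^{\delta^2n/8} \right\rceil, \qquad w = \left\lfloor \frac{\delta^2 n}{24} \right\rfloor .
\]
Then $0<\delta<1$ and $(1+\delta)n/2 \le d+1 \le n$. For $T \subseteq [n]$ and $y \in \zo^n$, let
\[
  s_T(y) = \sum_{x \in T} y(x) - \sum_{x \notin T} y(x).
\]
If $s_T(c \oplus c')>0$, then every string that agrees with $c$ on $T$ is closer to $c$ than to $c'$. The
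next proposition supplies the code with localized errors that we need.

\begin{proposition}
\label{prop:localized}
For large enough $d$, there are strings $c_1,\dots,c_M \in \zo^n$ and sets $J_1,\dots,J_M \subseteq [n]$ of
size $w$ with the following property. For every $T \subseteq [n]$ of size $d+1$, there is $j$ such that
$J_j \subseteq T$ and $s_T(c_j \oplus c_k) \ge 2$ for all $k \ne j$.
\end{proposition}
\begin{proof}
Choose all the strings and sets independently and uniformly. It suffices to show that each fixed $T$ fails
with probability $o(2^{-n})$.

Call $j$ a \emph{candidate} if $J_j \subseteq T$. Since $|T| \ge n/2$ and $w \le n/4$, this has
probability at least $4^{-w} \ge e^{-\delta^2n/16}$. The expected number of candidates is thus some
$\mu \ge e^{\delta^2n/16} \ge 2n$. By the Chernoff bound, there are fewer than $n$ candidates with
probability at most $e^{-\mu/8} = o(2^{-n})$. Condition on sets $J_j$ for which there are at least $n$
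candidates, and fix a set $I$ of $n$ of them.

Call a pair $\{j,k\}$ \emph{bad} if $s_T(c_j \oplus c_k) \le 1$. For uniform $y$, the mean of $s_T(y)$ is
$|T|-n/2 \ge \delta n/2$. By Hoeffding's inequality, a given pair is bad with probability at most
\[
  \exp\left(-2(\delta n/2-1)^2/n\right) \le e^{-\delta^2n/3}.
\]
If $T$ fails, there is a map $\phi : I \to [M]$ without fixed points such that all the pairs
$\{j,\phi(j)\}$ are bad. For a fixed $\phi$, these pairs form a graph with at least $n$ non-isolated
vertices, so they contain a forest with at least $n/2$ edges. Along the edges of a forest, the strings
$c_j \oplus c_k$ are independent and uniform. Summing over $\phi$, the failure probability is at most
\[
  M^n e^{-\delta^2n^2/6} \le 2^n e^{-\delta^2n^2/24} = o(2^{-n}). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Put $r = n-d-1$. For each $j \in [M]$, let $F_j$ be the set of $y \in \zo^n$ such that
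\[
  y = c_j \text{ on } J_j, \qquad |y \oplus c_j| \le r, \qquad
  |y \oplus c_k| \ge |y \oplus c_j| + 2 \ \text{ for all } k \ne j .
\]
Let $\cH$ be the complement of $\bigcup_j F_j$. For $k \ne j$, the quantity
$|y \oplus c_k| - |y \oplus c_j|$ is at least $2$ on $F_j$ and at most $-2$ on $F_k$. It changes by at most
$2$ when one bit of $y$ is flipped. So the sets $F_j$ are disjoint, and no edge of the cube joins two of
them.

\textbf{VC dimension.}
Given $T$ of size $d+1$, take $j$ from Proposition~\ref{prop:localized}. Suppose that $y = c_j$ on $T$.
Then $y = c_j$ on $J_j$ and $|y \oplus c_j| \le r$. For $k \ne j$ we also have
$|y \oplus c_k| - |y \oplus c_j| \ge s_T(c_j \oplus c_k) \ge 2$. Thus $y \in F_j$, and $T$ is not shattered.

\textbf{LVC dimension.}
Suppose that $\cH$ misses a pattern on a set of size $d$. The extensions of this pattern form a subcube of
dimension $r+1$ inside $\bigcup_j F_j$. A subcube is connected, so it lies in a single $F_j$. But a subcube
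of dimension $r+1$ contains a string at distance at least $r+1$ from $c_j$, a contradiction. Hence
$\LVC(\cH)=\VC(\cH)=d$.

\textbf{Radius.}
Let $f \notin \cH$, say $f \in F_j$. Flipping $f$ at any point of $J_j$ takes it out of $F_j$, and cannot
take it into another $F_k$. So the result is in $\cH$. Under any distribution, some point of $J_j$ has
probability at most $1/w$. Therefore $\rad(\cH) \le 1/w = O(1/d)$.

\textbf{Testing.}
If $\epsilon > 1/w$, accept. Otherwise $n = O(w) = O(1/\epsilon)$. Draw
$\lceil (n+2)/\epsilon \rceil = O(1/\epsilon^2)$ examples, and accept if and only if some $h \in \cH$ agrees
with all of them. Members of $\cH$ are always accepted. A function that is $\epsilon$-far is accepted with
probability at most $2^n e^{-(n+2)} < 1/3$.
\end{proof}

\section{Remarks on Covering Codes and Boosting}
\label{section:remarks}

We finish with the two consequences announced in the introduction. A code $\cH \subseteq \zo^n$ has
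\emph{covering radius} at most $r$ if every string is within Hamming distance $r$ of a codeword.

\begin{corollary}
Fix $0<\epsilon<1/2$. As $n \to \infty$, the least VC dimension of a code in $\zo^n$ with covering radius
at most $\epsilon n$ is $n/K^*(\epsilon) + o(n)$.
\end{corollary}
\begin{proof}
Such a code has average distance at most $\epsilon$, so its VC dimension is at least $n/K^*(\epsilon)$.
Conversely, let $1<K<K^*(\epsilon)$, and choose $\cG \subseteq \zo^B$ with $\avg(\cG) \le \epsilon$ and
$\VC(\cG)<B/K$. Apply Lemma~\ref{lemma:worst} with $m = \lfloor n/B \rfloor$, and leave the remaining
$n-mB$ coordinates unconstrained. The resulting code has covering radius at most $\epsilon n$ and VC
dimension at most $n/K+O_B(1)$.
\end{proof}

In our notation, the $\gamma$-VC dimension of \cite{AGHM23} is the largest size of a finite set $S$ with
$\rad(\cH|_S) \le (1-\gamma)/2$.

\begin{corollary}
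\label{cor:gamma}
For every $0<\gamma<1$, the supremum of $\VC_\gamma(\cH)/\VC(\cH)$ over classes of finite positive VC
dimension is $K^*(\frac{1-\gamma}2)$. As $\gamma \to 1$, it equals
\[
  2 + (1+o(1))\sqrt{2(1-\gamma)\ln\tfrac{1}{1-\gamma}} .
\]
The same holds for classes closed under complementation.
\end{corollary}
\begin{proof}
Put $\epsilon = (1-\gamma)/2$. If $\rad(\cH|_S) \le \epsilon$, then $\avg(\cH|_S) \le \epsilon$, and so
$|S| \le K^*(\epsilon)\VC(\cH)$. (This averaging step also appears in \cite{CLZ26}.) The classes
constructed for Theorem~\ref{thm:threshold}(2) are closed under complementation, and they give the reverse
inequality for the supremum. The formula follows from Theorem~\ref{thm:value}.
\end{proof}

By \cite{CLZ26}, the supremum in Corollary~\ref{cor:gamma} is $\Theta(1/\gamma^2)$. So $K^*$ is finite, and
its order of growth near $\epsilon = 1/2$ is known. Combining this with Theorem~\ref{thm:value} and
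monotonicity, we obtain, uniformly for $0<\epsilon<1/2$,
\[
  K^*(\epsilon) - 2 = \Theta\left(\frac{\sqrt{\epsilon\ln(1/\epsilon)}}{(1-2\epsilon)^2}\right).
\]
We do not have a closed form for $K^*(\epsilon)$ at a fixed $\epsilon$, and Theorem~\ref{thm:threshold} does
not cover the boundary case $K = K^*(\epsilon)$. We also do not know whether halfspaces can attain the
second term of Theorem~\ref{thm:value}.

\appendix
\section{Glossary}
\label{glossary}

The testing models are those of \cite{BFH21}. None of our results depends on whether ``$\epsilon$-far''
means distance greater than $\epsilon$ or distance at least $\epsilon$.

\begin{definition}
A \emph{distribution-free sample-based $\epsilon$-tester} for $\cH$ receives independent examples
$(x,f(x))$ with $x \sim \cD$. For all $f$ and $\cD$, it accepts with probability at least $2/3$ if
$f \in \cH$, and rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from $\cH$ under $\cD$. It
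is \emph{one-sided} if it never rejects a member of $\cH$. The least number of examples used by an
$\epsilon$-tester is $\mtest(\cH)$.
\end{definition}

\begin{definition}
A \emph{$(0,\epsilon)$-tolerant tester} may also query $f$ adaptively at points of its choice. It must
accept with probability at least $2/3$ whenever $\dist_\cD(f,\cH)=0$, and it has the same rejection
requirement as above. The least total number of examples and queries used by such a tester is
$\qtol(\cH)$.
\end{definition}

\end{document}
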